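# Exact f-divergence Rates of Generative Adversarial Networks with ReLU Generators and Analytic Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounds of Hasan and Sang for the total variation, Kullback-Leibler, Hellinger and Pearson $\chi^2$ errors of a GAN contain a discriminator approximation term that does not vanish for ReLU generators. We determine the true rates when the discriminator is a fixed analytic network, such as a tanh network, and the measuring function is affine or strongly concave. The input is uniform on a cube, the generated densities are bounded above and below, the target lies in the model, and the latent sample is at least as large as the data sample of size $n$. The worst-case risk of every minimizer then has exact order $n^{-\alpha/2}$, where the rational number $\alpha$ depends on neither the discriminator nor the measuring function. In fixed dimension $p\ge2$, with $L\ge3$ hidden layers of width $q\ge p+4$, we prove $\alpha=q^{-\Theta(L)}$, although the same model can be learned at a nearly parametric rate. For increasing scalar generators with $k$ knots the rate is $n^{-1/(4k)}$. If the objective is a symmetric neural network distance, their rate at the uniform target is exactly $n^{-1/(2k)}$.

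**Keywords:** depth, f-divergence, GAN, lower bound, moments, ReLU generator.

## 1. Introduction

A generative adversarial network (GAN) [9] is trained to make generated data hard for a discriminator to tell from real data. Its success is more naturally measured by an f-divergence between the two laws. This paper determines how much is lost in passing from the first criterion to the second when the generator is a ReLU network and the discriminator is analytic.

Let $\mu$ be the uniform law on $\Omega=[0,1]^p$. A generator $g_\theta$, $\theta\in\Theta$, sends $\mu$ to a law $g_\theta^\mu$ with density $\rho_\theta$. For a discriminator class $\mathcal F=\{f_w:w\in\mathcal W\}$ and a measuring function $\phi$, the objective of [1, 11, 12] is

$$d_{\mathcal F,\phi}(P,\nu)=\sup_{w\in\mathcal W}\Big|\int\phi(1-f_w)\,dP+\int\phi(f_w)\,d\nu\Big|-2\phi(1/2).\tag{1}$$

Let $\hat\nu_n$ and $\hat\mu_m$ be the empirical laws of independent i.i.d. samples from the target $\nu$ and from $\mu$. The GAN estimator is any measurable choice

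$$\hat\theta\in\arg\min_{\theta\in\Theta}d_{\mathcal F,\phi}(g_\theta^{\hat\mu_m},\hat\nu_n).$$

Fix $B\ge\Lambda\ge2$. Consider the ReLU networks $\Omega\to\mathbb R^p$ with $L$ hidden layers of width $q$ and with weights and biases in $[-B,B]$. Let $\Theta(L,q)$ consist of all parameters for which $g_\theta^\mu$ is a law on $\Omega$ with density in $[1/\Lambda,\Lambda]$. We assume the following throughout.

**(G)** $\Theta$ is a compact semialgebraic subset of $\Theta(L,q)$, the model $\mathcal M=\{g_\theta^\mu:\theta\in\Theta\}$ is infinite, and $\nu\in\mathcal M$.

**(D)** $\mathcal W$ is compact and semialgebraic, and $(w,x)\mapsto f_w(x)$ is real analytic near $\mathcal W\times\Omega$. The class $\mathcal F$ contains $S(t\,\sigma(a\cdot x+b))$ for all $(a,b,t)$ near the origin. Here $\sigma$ is analytic and not a polynomial, and $S(t)$ is $1/2+t$ or $1/(1+e^{-t})$.

**(M)** On a compact interval containing all values of $f_w$ and $1-f_w$, the function $\phi$ is nonnegative and $C^2$, with $\phi'(1/2)>0$. Either $\phi''\equiv0$ or $\phi''<0$ there.

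Fully connected tanh or logistic networks of any size, with bounded weights and biases and output map $S$, satisfy (D). The sign condition in (M), which is also used in the proofs of [12], makes the absolute value in (1) inactive. After adding a constant to $\phi$, (M) therefore covers the usual objectives for $x$, $\log x$ and $\log(\delta+(1-\delta)x)$.

We write $d_f$ for any of $d_{TV}$, $d_{KL}$, $d_H^2$ and $d_{\chi^2}$. Put $s=1$ for total variation and $s=2$ for the other three. The density bounds give

$$d_f(g_\theta^\mu\|g_{\theta'}^\mu)\asymp\|\rho_\theta-\rho_{\theta'}\|_s^s.\tag{2}$$

The constants $c,C>0$ and those in $\asymp$ may depend on the two classes and on $\phi$, but not on $n$, $m$ or $\nu$.

Zhang et al. [25] and Liang [16] bounded f-divergences of GAN estimators for $\phi(x)=x$; see also [2]. Hasan and Sang [12] treated general $\phi$, added the Pearson divergence, and asked for lower bounds. Their estimates contain a term

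$$\sup_{\theta}\|\psi(\rho_\theta/\rho_\nu)-\phi(f_w)\|_\infty,\tag{3}$$

where $\psi$ is a monotone function determined by the divergence. When $\phi(x)=x$ and (3) vanishes, they obtain the rate $(\log n/n)^{1/2}+(\log m/m)^{1/2}$ for $d_{TV}^2$, $d_{KL}$, $d_H^2$ and $d_{\chi^2}$. Puchkin et al. [19] obtained a stochastic error of order $\log n/n$ for the logarithmic loss. Their bound also has a discriminator approximation term, and it requires densities that are Lipschitz in the parameter.

A ReLU generator has a piecewise constant density. For a continuous discriminator, (3) is then at least half the largest jump of $\psi(\rho_\theta/\rho_\nu)$, however large the network is. So these bounds do not even give consistency in our setting.

The question is whether the approximation term can be removed, and at what cost in the rate. Theorem 3.1 removes it and gives matching upper and lower bounds. Theorem 3.2 shows that in dimension at least two the optimal exponent is exponentially small in the depth of the generator. Theorems 3.3 and 3.4 compute exponents in dimension one, and the latter shows that a slowdown already occurs at one fixed target.

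Several ideas come from elsewhere. Describing rates by a modulus of continuity follows Donoho and Liu [7]. Clusters with vanishing moments are familiar from superresolution [6] and finite mixtures [13, 23]. In mixtures they slow every estimator of the mixing measure, whereas here they slow one estimator of a density that is easy to learn. Recovery of polytopes and convex bodies from moments is studied in [10, 14]. Chen, Li and Li [4] used moment-matching generators with one hidden layer to prove computational lower bounds. Our generators match exponentially many moments by means of the folding device of Ben-Tal and Nemirovski [3]; see also [18].

Section 2 proves a moment inequality for the GAN estimator. Section 3 derives the rates, and Section 4 concludes.

## 2. Moment inequality for the GAN estimator

Set
$$D=2p(q+1)^{pL}(qL+2p)^p,\qquad r=D+p+1.$$
We identify a signed measure $u$ with its density, when it has one, and with the functional $u(h)=\int h\,du$. Define

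$$M(u)=\max_{|\beta|\le D}|u(x^\beta)|,\qquad \|u\|_{\mathcal H}=\sup_{h\in\mathcal H}|u(h)|,\qquad\|u\|_*=\|u\|_{\mathcal B},$$

where $\mathcal B$ is the unit ball of $C^{r+1}(\Omega)$. Finally, let

$$\mathcal U=\{P-P':P,P'\in\mathcal M\},\qquad\Delta_m=\sup_\theta\|g_\theta^{\hat\mu_m}-g_\theta^\mu\|_*.$$

**Lemma 2.1.** *The set $\Theta(L,q)$ is compact and semialgebraic. The functions $M(g_\theta^\mu-g_{\theta'}^\mu)$ and $\|\rho_\theta-\rho_{\theta'}\|_s^s$ are semialgebraic in $(\theta,\theta')$. For $u\in\mathcal U$ and $h\in C^r(\Omega)$,*

$$|u(h)|\le C\|h\|_{C^r}M(u),\tag{4}$$

$$\|u\|_1\le CM(u)^{1/(r+1)}.\tag{5}$$

**Proof.** The activation patterns $\pi$ partition $\Omega$ into convex polyhedral cells $C_\pi$, on which $g_\theta(z)=A_\pi z+b_\pi$. The entries of $A_\pi,b_\pi$ and the coefficients of the inequalities defining $C_\pi$ are polynomials in $\theta$. A density exists exactly when $A_\pi$ is invertible for each cell of positive volume. Summing over those cells, we then have

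$$\rho_\theta=\sum_\pi|\det A_\pi|^{-1}\mathbf 1_{g_\theta(C_\pi)}.\tag{6}$$

The integral of a polynomial over a polytope is semialgebraic in the coefficients of the polynomial and of the defining inequalities. Indeed, on each of finitely many semialgebraic pieces, the vertices are fixed rational functions of these data and one triangulation is valid. Applied to the $C_\pi$, this shows that the moments are semialgebraic. Applied to the cells cut out by the facet hyperplanes of the polytopes in (6), it shows the same for $\|\rho_\theta-\rho_{\theta'}\|_s^s$ and for the constraint defining $\Theta(L,q)$. That constraint is preserved under weak limits, so $\Theta(L,q)$ is compact.

Each layer splits a cell into at most $(q+1)^p$ cells of positive volume. Each final cell is defined by at most $qL+2p$ inequalities, so it has at most $(qL+2p)^p$ vertices. Thus $u$ is a combination of indicators of polytopes having at most $D/p$ vertices in total. The coefficients are bounded by $\Lambda$ in absolute value.

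For a unit vector $e$, let $u_e$ be the image of $u$ under $x\mapsto e\cdot x$. Between consecutive projected vertices, its density is a polynomial of degree at most $p-1$. It therefore has at most $D$ sign changes. Choose a monic polynomial $\Pi$ of degree $j\le D$, with roots in $[-\sqrt p,\sqrt p]$, such that $\Pi u_e$ has constant sign. Then

$$\int|\Pi u_e|=\Big|\int\Pi u_e\Big|\le CM(u).$$

Newton interpolation at the roots of $\Pi$ gives $e^{i\lambda t}=I(t)+\Pi(t)R(t)$. Here $|R|\le|\lambda|^j$, and $I$ has degree less than $j$ and coefficients bounded by $C(1+|\lambda|)^D$. The Fourier transform of $u$ consequently satisfies

$$|\widehat u(\xi)|\le C(1+|\xi|)^DM(u).$$

Extend $h$ to a function with fixed compact support and comparable $C^r$ norm. Then $|\widehat h(\xi)|\le C\|h\|_{C^r}(1+|\xi|)^{-r}$, and Plancherel's identity gives (4).

Let $K_\varepsilon$ be a smooth mollifier at scale $\varepsilon\le1$. Convex subsets of $\Omega$ have bounded perimeter, so $\|u-u*K_\varepsilon\|_1\le C\varepsilon$. Duality and (4) give $\|u*K_\varepsilon\|_1\le C\varepsilon^{-r}M(u)$. Optimizing in $\varepsilon$ proves (5). ∎

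The next lemma compares the estimator with every member of the model, and not only with the target. This is why it also yields lower bounds.

**Lemma 2.2.** *There is $c_0>0$ such that, if $\|\hat\nu_n-\nu\|_*\le c_0$, then every minimizer $\hat\theta$ satisfies*

$$M(g_{\hat\theta}^\mu-\nu')\le C\big(\|\hat\nu_n-\nu'\|_*+\Delta_m\big)\qquad\text{for all }\nu'\in\mathcal M.\tag{7}$$

*For $\nu'=\nu$, the inequality holds without the condition on $\hat\nu_n$.*

**Proof.** We first find a class $\mathcal H$, bounded in $C^{r+1}$, and $\kappa\in\{1,2\}$, such that every probability law $P$ on $\Omega$ satisfies

$$c\|v\|_{\mathcal H}^\kappa\le d_{\mathcal F,\phi}(P,\hat\nu_n)\le C\|v\|_*^\kappa,\qquad v=\hat\nu_n-P.\tag{8}$$

Put $h_w=f_w-1/2$, and let $(a,b,t)$ range over a small box centered at the origin. If $\phi$ is affine, the objective is $\phi'(1/2)\sup_wv(h_w)$. Then (8) holds with $\kappa=1$ and the symmetric class $\mathcal H=\{S(t\sigma(a\cdot x+b))-1/2\}$.

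Suppose that $\phi''<0$. By Taylor's formula, the value of the objective at $w$ lies between

$$\phi'(1/2)v(h_w)-C\|h_w\|_\infty^2\quad\text{and}\quad\phi'(1/2)v(h_w)-c\,\hat\nu_n(h_w^2).\tag{9}$$

Take $\mathcal H=\{\sigma(a\cdot x+b)\}$. For $h\in\mathcal H$, the discriminator $S(th)$ has value at least $\phi'(1/2)S'(0)\,t\,v(h)-Ct^2$. Choosing $t$ to be a small multiple of $v(h)$ gives the left side of (8) with $\kappa=2$.

For the right side we use a Bernstein inequality for analytic families (compare [20]):

$$\|h_w\|_{C^{r+1}}\le C\|h_w\|_2,\qquad w\in\mathcal W.\tag{10}$$

To prove it, choose a Sobolev space $H^j(\Omega)$ that embeds in $C^{r+1}(\Omega)$. If (10) fails, the semianalytic set
$$\{(w,t):w\in\mathcal W,\ \|h_w\|_2^2<t\|h_w\|_{H^j}^2\}$$
accumulates at some $(w_0,0)$. The curve selection lemma [17] gives an analytic arc $(w(\tau),t(\tau))$ that starts at this point and lies in the set for small $\tau>0$. Expanding in $\tau$ gives $h_{w(\tau)}=\tau^i(h+O(\tau))$ in $H^j$, for some $i$ and some $h\ne0$. The ratio $\|h_{w(\tau)}\|_2^2/\|h_{w(\tau)}\|_{H^j}^2$ thus has a positive limit, which contradicts $t(\tau)\to0$.

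By (10), for small $c_0$,
$$\hat\nu_n(h_w^2)\ge\Lambda^{-1}\|h_w\|_2^2-c_0\|h_w^2\|_{C^{r+1}}\ge c\|h_w\|_2^2.$$
The upper expression in (9) is therefore at most $C\|v\|_*\|h_w\|_2-c\|h_w\|_2^2\le C\|v\|_*^2$. This proves (8).

In both cases the closed span of $\mathcal H$ in $C^r(\Omega)$ contains all polynomials, by the argument of [15]. In the affine case, differentiation in $t$ at zero produces $\sigma(a\cdot x+b)$. Differentiation in $a$ at zero produces $\sigma^{(|\beta|)}(b)x^\beta$, and this coefficient is nonzero for some small $b$.

Approximate each monomial of degree at most $D$ within $\eta$ in $C^r$ by a finite combination of elements of $\mathcal H$. By (4), $M(u)\le C_\eta\|u\|_{\mathcal H}+C\eta M(u)$ for $u\in\mathcal U$. A small $\eta$ gives

$$M(u)\le C\|u\|_{\mathcal H},\qquad u\in\mathcal U.\tag{11}$$

Now let $\nu'=g_\theta^\mu$. Minimality and (8) imply
$$\|g_{\hat\theta}^{\hat\mu_m}-\hat\nu_n\|_{\mathcal H}\le C\|g_\theta^{\hat\mu_m}-\hat\nu_n\|_*.$$
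The triangle inequality and (11) yield (7). The last assertion follows because $M\le1$ on $\mathcal U$. ∎

Let $E$ be the closure in $\ell^\infty(\mathcal B)$ of the signed measures on $\Omega$ with bounded density and total mass zero.

**Lemma 2.3.** *Both $\sqrt m\,\Delta_m$ and $\sqrt n\,\|\hat\nu_n-\nu\|_*$ exceed $C+t$ with probability at most $e^{-t^2/2}$, for all $t>0$. For every $\eta>0$ and every relatively compact $\mathcal K\subset E$,*

$$\liminf_m\mathbb P(\sqrt m\,\Delta_m<\eta)>0,\qquad\liminf_n\inf_{\nu\in\mathcal M,\,y\in\mathcal K}\mathbb P_\nu\big(\|\sqrt n(\hat\nu_n-\nu)-y\|_*<\eta\big)>0.$$

**Proof.** The map $\theta\mapsto g_\theta$ is Lipschitz in the supremum norm. The class $\{h\circ g_\theta:h\in\mathcal B,\theta\in\Theta\}$ therefore has supremum-norm entropy $O(\varepsilon^{-p/(r+1)}+\log(1/\varepsilon))$. Its bracketing integral is finite, so it is Donsker and $\mathbb E\Delta_m\le Cm^{-1/2}$ [22, Theorems 2.7.1, 2.5.6 and 2.14.2]. The bounded differences inequality gives the tail bound for $\Delta_m$. The other tail bound follows because $\|\hat\nu_n-\nu\|_*$ is stochastically dominated by $\Delta_n$.

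The support of a tight centered Gaussian law is the closure of its reproducing kernel Hilbert space [21, Lemma 5.1]. In particular it contains zero, which gives the first limit.

For the second, it suffices by compactness to consider targets $g_{\theta_n}^\mu$ and points $y_n$ along a subsequence with $\theta_n\to\theta$ and $y_n\to y\in E$. By asymptotic equicontinuity, the empirical processes converge in $\ell^\infty(\mathcal B)$ to the $g_\theta^\mu$-Brownian bridge. Its reproducing kernel space consists of the measures $b\,dg_\theta^\mu$ with $b$ square integrable and centered. Since $\rho_\theta\ge1/\Lambda$, its support contains $E$. The portmanteau theorem, applied to the open ball of radius $\eta/2$ about $y$, completes the proof. ∎

## 3. Exact convergence rates of f-divergence metrics

### 3.1. Matching upper and lower bounds

Define the modulus
$$\omega_s(\delta)=\sup\{\|u\|_s^s:u\in\mathcal U,\ M(u)\le\delta\}.$$
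It is semialgebraic by Lemma 2.1 and the Tarski-Seidenberg theorem. It is positive because $\mathcal M$ is infinite and its moments are bounded, and it tends to zero by (5). A positive semialgebraic function is asymptotic at $0^+$ to a constant times a rational power [8]. Hence there is a rational $\alpha_s>0$ with

$$\omega_s(\delta)\asymp\delta^{\alpha_s},\qquad0<\delta\le1.\tag{12}$$

Neither $\mathcal F$ nor $\phi$ enters this definition.

**Theorem 3.1.** *Assume (G), (D) and (M). There is $n_0$ such that, for all $m\ge n\ge n_0$ and every choice of minimizer,*

$$\sup_{\nu\in\mathcal M}\mathbb E\,d_f(g_{\hat\theta}^\mu\|\nu)\asymp n^{-\alpha_s/2}.\tag{13}$$

*Moreover, for each $\nu\in\mathcal M$ and with no relation between $m$ and $n$,*

$$d_f(g_{\hat\theta}^\mu\|\nu)=O_{a.s.}\Big(\Big(\frac{\log n}{n}\Big)^{\alpha_s/2}+\Big(\frac{\log m}{m}\Big)^{\alpha_s/2}\Big).\tag{14}$$

**Proof.** By (2), (12) and Lemma 2.2,
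$$d_f(g_{\hat\theta}^\mu\|\nu)\le C(\|\hat\nu_n-\nu\|_*+\Delta_m)^{\alpha_s}.$$
Integrating the tails in Lemma 2.3 gives the upper bound in (13), and the Borel-Cantelli lemma gives (14).

For the lower bound, consider
$$\mathcal K=\{u/\delta:u\in\mathcal U,\ \delta>0,\ M(u)\le\delta\}\subset E.$$
By (4), its elements are uniformly bounded and uniformly Lipschitz on $\mathcal B$ for the $C^r$ metric. In that metric $\mathcal B$ is totally bounded. So $\mathcal K$ is relatively compact by the Arzelà-Ascoli theorem.

Let $\delta=n^{-1/2}$. Choose $\nu,\nu'\in\mathcal M$ with $M(\nu'-\nu)\le\delta$ and $\|\nu'-\nu\|_s^s\ge c\delta^{\alpha_s}$, and draw the data from $\nu$. Apply Lemma 2.3 with $y=(\nu'-\nu)/\delta$. For fixed $\eta\in(0,1)$, the two independent events

$$\|\hat\nu_n-\nu'\|_*<\eta\delta,\qquad\Delta_m<\eta\delta$$

occur together with probability bounded away from zero, for all large $n$ and all $m\ge n$.

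When they occur, (4) gives $\|\hat\nu_n-\nu\|_*\le C\delta\le c_0$. Then (7) and (12) give
$$\|g_{\hat\theta}^\mu-\nu'\|_s^s\le C(\eta\delta)^{\alpha_s}.$$
Fix $\eta$ so small that the right side is at most $2^{-s}\|\nu'-\nu\|_s^s$. It follows that $\|g_{\hat\theta}^\mu-\nu\|_s\ge\frac12\|\nu'-\nu\|_s$, and (2) finishes the proof. ∎

**Remark 3.1.** Unlike Theorems 3.2, 3.4 and 3.5 of [12], the bound (14) contains neither (3) nor the constant $2\phi(1/2)$. By (13), a larger analytic discriminator cannot improve the worst-case exponent. Passing from the linear to the logarithmic measuring function cannot improve it either.

### 3.2. Lower bound for deep generators

**Theorem 3.2.** *Let $p\ge2$, $L\ge3$, $q\ge p+4$ and $\Theta=\Theta(L,q)$. Put $N=2(q-p-1)^{L-2}$. Then the model is infinite and*

$$\frac1{D+p+2}\le\alpha_1\le\alpha_2\le\frac2{N+3}.$$

*In particular, $\log(1/\alpha_s)$ lies between two positive multiples of $L\log q$ that depend only on $p$. Under (D) and (M), for $m\ge n\ge n_0$, all four divergences satisfy*

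$$\sup_{\nu\in\mathcal M}\mathbb E\,d_f(g_{\hat\theta}^\mu\|\nu)\ge c\,n^{-1/(N+3)}.$$

**Proof.** The first two inequalities follow from (5) and $\|u\|_2^2\le\Lambda\|u\|_1$. For the third, we construct two generators whose laws differ but share all moments up to order $N$.

*The generators.* Write $\zeta=(z_1-\frac12,z_2-\frac12)=\varrho(\cos t,\sin t)$. For $i=0,1$ and $0<\varepsilon<1/4$, set

$$\ell_i(\zeta)=\max_{j\in\mathbb Z}\varrho\cos\Big(t-\frac{(2j+i)\pi}N\Big),\qquad h_i=(\varepsilon-\ell_i)_+,\qquad g_i(z)=z+\tfrac12h_i(\zeta)e_1.$$

The function $h_i$ is a 1-Lipschitz pyramid over a regular $N$-gon $K_i$ of inradius $\varepsilon$. The two pyramids differ by a rotation through $\pi/N$. Along lines parallel to $e_1$, the map $g_i$ has slope in $[1/2,3/2]$, and it is the identity where $\zeta\notin K_i$. It is thus a homeomorphism of $\Omega$, and its law has density in $[2/3,2]$.

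*The network.* Let $J=q-p-1\ge3$. In each layer, $p$ units carry $z=z_+$ forward. Four more units in the first layer compute $y=(|\zeta_1|,|\zeta_2|)$, whose angle is $\operatorname{dist}(t,\pi\mathbb Z)$.

Suppose that $y$ has angle in $[0,\gamma]$, where $\gamma\le\pi/2$. Consider the map that preserves length and replaces the angle by its distance to $(2\gamma/J)\mathbb Z$. It is continuous, and it is orthogonal on each of the $J$ sectors of angle $\gamma/J$. If $n_j$ is the counterclockwise unit normal to the ray at angle $j\gamma/J$, the map equals

$$y_++\sum_{j=1}^{J-1}c_j(n_j\cdot y)_+$$

for vectors $c_j$ of length 2. It uses $J+1=q-p$ units.

After $L-2$ such layers, $y$ has length $\varrho$ and angle $\operatorname{dist}(t,(2\pi/N)\mathbb Z)$. Hence $\ell_0=(1,0)\cdot y$ and $\ell_1=(\cos\frac\pi N,\sin\frac\pi N)\cdot y$. The last hidden layer computes $h_i$. Each preactivation involving $y$ takes its inner product with a unit vector, so all weights and biases lie in $[-2,2]$. Both generators therefore have parameters in $\Theta(L,q)$.

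*The laws differ.* By scaling, the difference of the densities is $u_\varepsilon=U(\zeta/\varepsilon)$, where $U$ is bounded, compactly supported and independent of $\varepsilon$. The polygon $K_0$ lies in $\{\zeta_1\le\varepsilon\}$, so $g_0^\mu$ has density 1 on $\{\zeta_1>\varepsilon\}$. The polygon $K_1$ has a vertex at $(\varepsilon/\cos\frac\pi N,0)$. Inside $K_1$ near this vertex, $\partial_1h_1=-\cos\frac\pi N$. The map $g_1$ sends these points into $\{\zeta_1>\varepsilon\}$ and produces a density greater than 1. Thus $U\ne0$, the model is infinite, and

$$\|u_\varepsilon\|_s^s=\varepsilon^2\|U\|_s^s>0.\tag{15}$$

*The moments agree.* For a polynomial $Q$ on $\mathbb R^2$ of degree at most $N$,

$$\int\big[Q(\zeta+\tfrac12h_ie_1)-Q(\zeta)\big]d\zeta=\sum_{j=1}^N\frac1{2^jj!}\int(\partial_1^jQ)\,h_i^j\,d\zeta.$$

On each circle about the origin, $\partial_1^jQ$ is a trigonometric polynomial of degree less than $N$. The Fourier frequencies of $h_i^j$ on that circle are multiples of $N$. Only the circular means of $h_i^j$ contribute, and they do not depend on $i$. Hence $\int QU=0$.

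Expanding a monomial in powers of $\zeta$ now gives $M(u_\varepsilon)\le C\varepsilon^{N+3}$. With (12) and (15), this yields $\varepsilon^2\le C\varepsilon^{(N+3)\alpha_s}$ for all small $\varepsilon$. So $\alpha_s\le2/(N+3)$, and Theorem 3.1 gives the risk bound. ∎

**Remark 3.2.** In the plane, ten hidden layers of width six already force a worst-case risk of at least $c\,n^{-1/13125}$ for large $n$. This loss is caused by the estimator. By (5), $\theta\mapsto\rho_\theta$ is Hölder continuous in $L^1$, so $\mathcal M$ has a Kullback-Leibler $\varepsilon^2$-net of log-cardinality $V(\varepsilon)=O(\log(1/\varepsilon))$. The minimax Kullback-Leibler risk is at most $\inf_\varepsilon\{V(\varepsilon)/n+\varepsilon^2\}$ [24]. By (2) and Hellinger projection onto $\mathcal M$, some estimator with values in $\mathcal M$ has risk $O((\log n/n)^{s/2})$.

**Remark 3.3.** The example uses the smoothness of the discriminator. Since $U\neq0$, a suitable ReLU unit separates $g_0^\mu$ from $g_1^\mu$ by order $\varepsilon^3$. We make no claim of a slow rate for ReLU discriminators.

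### 3.3. Exact exponents for scalar generators

Let $p=1$ and $k\ge1$. Let $\Theta_k\subset\Theta(1,k+1)$ describe the increasing generators

$$g(z)=c_0z+\sum_{j=1}^kc_j(z-\tau_j)_+,\qquad\tau_j\in[0,1].$$

This set is compact and semialgebraic. Its model consists of all step densities on $[0,1]$ with at most $k$ jumps and values in $[1/\Lambda,\Lambda]$.

**Theorem 3.3.** *For $\Theta=\Theta_k$, we have $\alpha_1=\alpha_2=1/(2k)$. Hence, under (D) and (M) and for $m\ge n\ge n_0$, the worst-case risk in each of the four divergences has exact order $n^{-1/(4k)}$.*

**Proof.** We first show that, if $u\in\mathcal U$ has at most $j$ jumps in $(0,1)$ and $1\le j\le2k$, then

$$\|u\|_1\le CM(u)^{1/j}.\tag{16}$$

The function $u$ is constant on an interval of length at least $1/(j+1)$. Testing (4) with a smooth bump shows that this constant is $O(M(u))$. Set $u$ to zero on that interval and call the result $\tilde u$. Then $M(\tilde u)\le CM(u)$, and $\tilde u$ has at most $j-1$ sign changes.

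As in Lemma 2.1, $\int|\Pi\tilde u|\le CM(u)$ for a monic $\Pi$ of degree at most $j-1$ with roots in $[0,1]$. At distance at least $\varepsilon\le1$ from the roots, $|\Pi|\ge\varepsilon^{j-1}$. Thus $\|u\|_1\le C\varepsilon+C\varepsilon^{1-j}M(u)$, which proves (16). Taking $j=2k$ gives $\alpha_2\ge\alpha_1\ge1/(2k)$.

Conversely, for small $\varepsilon$, let
$$u_\varepsilon=c\sum_{i=0}^{2k-1}(-1)^i\binom{2k-1}{i}\mathbf 1_{[i\varepsilon,(i+1)\varepsilon)}.$$
This finite difference annihilates polynomials of degree at most $2k-2$. So $M(u_\varepsilon)\le C\varepsilon^{2k}$, while $\|u_\varepsilon\|_s^s\asymp\varepsilon$.

Since its integral is zero, $u_\varepsilon=\sum_{i=1}^{2k}a_i(\mathbf 1_{[0,i\varepsilon)}-i\varepsilon)$, and $\sum|a_i|\le1/2$ for small $c$. Add the first $k$ terms to the density 1 and, separately, subtract the last $k$ terms from it. This gives two members of $\mathcal M$ with difference $u_\varepsilon$. Therefore $\alpha_s\le1/(2k)$. ∎

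The difficult targets above change with $n$, whereas an almost sure bound concerns one fixed target. The last theorem shows that unused knots are harmful even when the true generator is the identity.

**Theorem 3.4.** *Let $\Theta=\Theta_k$ and let $\nu$ be uniform on $[0,1]$. Assume (D) and (M), with $\phi$ affine and $1-\mathcal F=\mathcal F$. For $m\ge n\ge n_0$, every choice of minimizer and each of the four divergences,*

$$\mathbb E\,d_f(g_{\hat\theta}^\mu\|\nu)\asymp n^{-1/(2k)},\qquad\mathbb P\big(d_f(g_{\hat\theta}^\mu\|\nu)\ge c\,n^{-1/(2k)}\big)\ge c.$$

**Proof.** Put $\varepsilon_n=n^{-1/(2k)}$. Lemma 2.2 and (16) with $j=k$ give

$$\|\rho_{\hat\theta}-1\|_1\le C(\|\hat\nu_n-\nu\|_*+\Delta_m)^{1/k}.\tag{17}$$

With Lemma 2.3, this proves the upper bound. For the lower bound we show that, with probability bounded below, all $k$ jumps of $\rho_{\hat\theta}$ gather within $O(\varepsilon_n)$ of the origin. A similar degeneration of best approximations, on a set of positive measure, is known for low-rank tensors [5].

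*Step 1: coordinates.* The objective is $\phi'(1/2)\|g_\theta^{\hat\mu_m}-\hat\nu_n\|$, where $\|v\|=\sup_w|v(h_w)|\le C\|v\|_*$. For $0\le t\le1$, define

$$\Gamma(t)(h)=\int_0^1\big[h(tx)-h(t+(1-t)x)\big]dx.$$

For $0<t<1$ this functional has density $t^{-1}\mathbf 1_{[0,t]}-(1-t)^{-1}\mathbf 1_{(t,1]}$. Since $r\ge k+2$, the curve $\Gamma:[0,1]\to E$ is $C^{k+1}$. Each $v_\theta=\sqrt n(g_\theta^\mu-\nu)$ lies in the span of $\Gamma(t_1),\dots,\Gamma(t_k)$ for some distinct $t_i\in(0,1)$. Conversely, adding to $\nu$ any element of such a span with density bounded by $1/2$ gives a member of $\mathcal M$.

For a polynomial $Q$, put $Q^\sharp(t)=\frac d{dt}[t(1-t)Q(t)]$ and $v\langle Q\rangle=v(Q^\sharp)$. Then $\Gamma(t)\langle Q\rangle=Q(t)$. Writing $\Gamma_j=\Gamma^{(j)}(0)/j!$, we see that $\Gamma_j\langle Q\rangle$ is the coefficient of $t^j$ in $Q$.

The closed span of the $h_w$ in $C^r$ contains all polynomials. Therefore $\|\cdot\|$ is a norm on the span of the linearly independent functionals $\Gamma_0,\dots,\Gamma_k$. Measuring distances with $\|\cdot\|$, set

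$$V=\operatorname{span}(\Gamma_0,\dots,\Gamma_{k-1}),\qquad\lambda=\operatorname{dist}(\Gamma_k,V)>0.$$

*Step 2: the event.* Let $\tau\in(0,1)$ be small; the constants $C$ below do not depend on it. Let $y=\sqrt n(\hat\nu_n-\hat\mu_m)$, and let $K_m$ be the Kolmogorov distance between $\hat\mu_m$ and $\mu=\nu$. Integration by parts gives $\Delta_m\le CK_m$.

By Lemma 2.3 and Kolmogorov's limit theorem, for each fixed $\eta>0$ the event
$$\|\sqrt n(\hat\nu_n-\nu)-(\Gamma_{k-1}-\tau\Gamma_k)\|_*<\eta,\qquad\sqrt mK_m<\eta$$
has probability bounded below for large $n$. We work on this event. For small $\eta$, using (17), we have

$$\|y-(\Gamma_{k-1}-\tau\Gamma_k)\|\le\lambda\tau/4,\qquad\sqrt nK_m\le1,\qquad\|\rho_{\hat\theta}-1\|_1\le C\varepsilon_n.\tag{18}$$

Moreover, $\sqrt n(g_\theta^{\hat\mu_m}-\hat\nu_n)=v_\theta-y+R_\theta$, where $R_\theta(h)=\sqrt n(\hat\mu_m-\mu)(h\circ g_\theta-h)$. Another integration by parts and a change of variables give

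$$\|R_\theta\|\le\sup_w\|(h_w\circ g_\theta-h_w)'\|_1\le C\|g_\theta'-1\|_1=C\|\rho_\theta-1\|_1.\tag{19}$$

*Step 3: a competitor.* A point of $V$ nearest to $y$ has the form $\sum_{j<k}a_j\Gamma_j$ with $|a_j|\le C$. Replace $\Gamma_j$ by the divided difference $\Gamma[\varepsilon,2\varepsilon,\dots,(j+1)\varepsilon]$. This moves the point by $O(\varepsilon)$. The new point has density bounded by $C\varepsilon^{-k}$ and $L^1$ norm at most $C\varepsilon^{1-k}$.

Take $\varepsilon$ to be a large constant multiple of $\varepsilon_n$. Since $n^{-1/2}=\varepsilon_n^k$, the new point equals $v_\theta$ for some $\theta\in\Theta_k$ with $\|\rho_\theta-1\|_1\le C\varepsilon_n$. By minimality, (18) and (19), the functional $v=v_{\hat\theta}$ satisfies

$$\|v-y\|\le\operatorname{dist}(y,V)+C\varepsilon_n.\tag{20}$$

*Step 4: the jumps gather.* By (18) and (20), $\|v-\Gamma_{k-1}\|\le C\tau$ for large $n$. Each $v-\Gamma[\varepsilon,\dots,k\varepsilon]$ is a multiple of an element of $\mathcal U$. Applying (11) and letting $\varepsilon\to0$ gives

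$$M(v-\Gamma_{k-1})\le C\tau.\tag{21}$$

Let $t_1,\dots,t_k$ be nodes for $v$ as in Step 1. Put $T=\sum_it_i$ and $Q_j(t)=\prod_{i\le j}(t-t_i)$. We have $v\langle Q_k\rangle=0$ and $\Gamma_{k-1}\langle Q_k\rangle=-T$. So (21) gives $T\le C\tau$. Newton's formula and (21) also give

$$v=\sum_{j=0}^{k-1}b_j\Gamma[t_1,\dots,t_{j+1}],\qquad b_j=v\langle Q_j\rangle=\mathbf 1_{\{j=k-1\}}+O(\tau).$$

Expand $\Gamma$ at zero to order $k$. Modulo $V$, the divided difference $\Gamma[t_1,\dots,t_{j+1}]$ is $O(T^2)$ for $j<k-1$, and it is $T\Gamma_k+O(T^2)$ for $j=k-1$. Thus $v$ lies within $CT^2$ of $V+b_{k-1}T\Gamma_k$.

The function $G(a)=\operatorname{dist}(y,V+a\Gamma_k)$ is convex. By (18), $G(-\tau)\le\lambda\tau/4$ and $G(0)\ge3\lambda\tau/4$. Hence $G(a)\ge G(0)+\lambda a/2$ for $a\ge0$. Fix $\tau$ so small that $b_{k-1}\ge1/2$ and $CT\le\lambda/8$. Then

$$\|v-y\|\ge G(b_{k-1}T)-CT^2\ge\operatorname{dist}(y,V)+\lambda T/8.$$

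Comparison with (20) gives $T\le C\varepsilon_n$.

*Step 5: the error.* The density of $v$ equals a constant $a$ on $(T,1]$. Since $v$ has mass zero, $|a|\le2\int_0^T|v|$ for large $n$. Also $\int_0^1Q_{k-1}^\sharp=0$, and $|Q_{k-1}^\sharp|\le CT^{k-1}$ on $[0,T]$. Therefore

$$\frac12\le b_{k-1}=\int_0^T(v-a)\,Q_{k-1}^\sharp\le CT^{k-1}\sqrt n\int_0^T|\rho_{\hat\theta}-1|.$$

It follows that $\int_0^T|\rho_{\hat\theta}-1|\ge c\varepsilon_n$. By the Cauchy-Schwarz inequality, $\|\rho_{\hat\theta}-1\|_2^2\ge c\varepsilon_n^2/T\ge c\varepsilon_n$. Now (2) gives the probability bound, and with it the lower bound on the expectation. ∎

**Remark 3.4.** Take $k\ge2$ and $m=n$ in Theorem 3.4. With positive probability, $d_{KL}$, $d_H^2$ and $d_{\chi^2}$ exceed $cn^{-1/(2k)}$ infinitely often. They are therefore not $O_{a.s.}((\log n/n)^{1/2})$. The density-ratio hypotheses in Corollaries 3.2–3.4 of [12] thus cannot be dropped, even when the target is in the model, all density ratios are bounded, and the discriminators separate all laws on $[0,1]$.

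## 4. Conclusion

For well-specified ReLU generators with densities bounded above and below, and analytic discriminators satisfying (D), the approximation term in the f-divergence bounds of [12] can be removed. For affine or strongly concave measuring functions and $m\ge n$, the exact worst-case exponent is determined by the generator class and the divergence. In dimension at least two, at the sizes covered by Theorem 3.2, it decreases exponentially with depth, although the model remains learnable at a nearly parametric rate.

Two questions remain open. The first is whether an exponentially small exponent occurs at a single fixed target for the full class $\Theta(L,q)$. The second is whether the dependence on $m$ in the upper bound is sharp when $m$ is much smaller than $n$.
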